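# A Short Convergence Proof for the Proximal Gradient Method in Convex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A simpler proof is given of the convergence theorem of Bello-Cruz, Melo and Serra for the vector proximal gradient method with Beck–Teboulle backtracking. The setting is theirs: the spaces are finite-dimensional, and the objective is the sum of two cone-convex functions, one continuously differentiable and the other proper and positively lower semicontinuous. If some point is at least as good as every iterate, then the method either stops at a weakly efficient solution or converges to one. No Lipschitz condition is imposed, and the ordering cone need not be polyhedral. The proof uses three elementary estimates on the proximal step. It requires no case distinction on the stepsizes and no passage to the limit in the proximal subproblem.

**2020 Mathematics Subject Classification:** 90C25, 90C29, 65K05

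**Keywords:** Backtracking, Full convergence, Proximal gradient method, Vector optimization, Weak efficiency.

## 1 Introduction

In vector optimization, objective values are compared through a closed, convex and pointed cone $\mathcal K\subset\mathbb R^m$ with nonempty interior. One writes $y\preceq z$ if $z-y\in\mathcal K$, and $y\prec z$ if $z-y\in\operatorname{int}(\mathcal K)$. This paper concerns the composite problem

$$\min_{\mathcal K}\ F(x):=G(x)+H(x)\qquad\text{subject to}\quad x\in\mathbb R^n, \tag{1}$$

in which $G$ and $H$ are $\mathcal K$-convex, $G$ is continuously differentiable, and $H$ is proper and positively lower semicontinuous. A point $\bar x$ is *weakly efficient* if no $u$ satisfies $F(u)\prec F(\bar x)$. The choice $\mathcal K=\mathbb R^m_+$ gives multiobjective optimization.

Many scalar algorithms have vector counterparts, among them steepest descent [8, 9] and the proximal point method [7]. The multiobjective proximal gradient method was introduced in [12]. Its complexity was studied in [13] for Lipschitz continuous gradients and in [10] for Hölder continuous gradients. For scalar convex problems, convergence of the iterates under backtracking, without a Lipschitz condition, was established in [3, 6, 11].

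Bello-Cruz, Melo and Serra [5] extended the backtracking rule of Beck and Teboulle [2] to problem (1). Their main result, [5, Theorem 4.2], states that the iterates converge to a weakly efficient solution, provided that some point is at least as good as all of them. We know of no other proof in this generality. The later analysis in [4] concerns a different line-search, takes $\mathcal K=\mathbb R^m_+$, and assumes that $H$ is continuous on a closed domain.

Most of the work in [5] goes into identifying the limit. Two cases are treated, according to whether the stepsizes stay away from zero. In each, an inequality coming from the proximal subproblem is carried to the limit while both the point and a scalarizing vector vary. This calls for a joint semicontinuity lemma involving vector subgradients, a boundedness lemma for proximal points, and an analysis of the optimal values of the subproblems.

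Our goal is to prove the same theorem without these tools. Suppose that the limit is strictly dominated. The inequality that gives convergence then also gives $\|x^{k+1}-x^k\|\ge c\,\alpha_k$, where $\alpha_k$ is the stepsize and $c>0$. Hence $\alpha_k\to0$, so the method eventually backtracks at every iteration. By the same lower bound, the Jacobian of $G$ must vary by at least a fixed amount between $x^k$ and the last rejected trial point. This is impossible, because these two points have the same limit.

The individual estimates are known, and they are credited where they appear. The closest precedent for their use is the scalar proof of Bello Cruz and Nghia [6, Theorem 4.2]. That proof compares rejected and accepted steps as we do, and its inequality (18) is the scalar form of our (10). There, (18) serves to prove convergence of the objective values, while optimality of accumulation points comes from a two-case limiting argument with subdifferentials. Our contribution is to apply the estimate at a point that strictly dominates the limit, which replaces the entire limiting argument for a general ordering cone.

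**Organization of the paper.** Section 2 fixes the notation and the assumptions. Section 3 proves the three estimates and the finite termination of the line-search. Section 4 states the method and proves the theorem. Section 5 compares the proof with the original one.

## 2 Notation and Basic Facts

We keep the framework of [5]. Let $C$ be a compact set of unit vectors whose convex conic hull is the dual cone of $\mathcal K$. For $y,z\in\mathbb R^m$,

$$y\preceq z\iff\min_{w\in C}\langle z-y,w\rangle\ge0,\qquad\quad y\prec z\iff\min_{w\in C}\langle z-y,w\rangle>0. \tag{2}$$

A greatest element $+\infty_{\mathcal K}$ is adjoined to $\mathbb R^m$, with $\langle+\infty_{\mathcal K},w\rangle=+\infty$ for $w\in C$. The domain of a vector function is the set where it is finite, and the function is *proper* if this set is nonempty. A function $Q$ is *$\mathcal K$-convex* if $\langle Q(\cdot),w\rangle$ is convex for each $w\in C$. It is *positively lower semicontinuous* if each of these scalar functions is lower semicontinuous.

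The following assumptions are in force throughout.

**(A1)** $G:\mathbb R^n\to\mathbb R^m$ is $\mathcal K$-convex and continuously differentiable.

**(A2)** $H:\mathbb R^n\to\mathbb R^m\cup\{+\infty_{\mathcal K}\}$ is proper, $\mathcal K$-convex and positively lower semicontinuous.

Semicontinuity is not listed in the problem statement of [5], but it is invoked in the proof of the main theorem there. Section 5 shows that it cannot be omitted.

We write $J_G$ for the Jacobian of $G$ and use the operator norm for matrices. The gradient inequality for the convex functions $\langle G(\cdot),w\rangle$ gives

$$J_G(x)(u-x)\preceq G(u)-G(x)\preceq J_G(u)(u-x),\qquad\forall x,u\in\mathbb R^n. \tag{3}$$

The only other tool we need is the textbook description of a proximal point.

**Fact 2.1** ([1, Propositions 12.15 and 12.26]) *Let $\psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $x\in\mathbb R^n$ and $\alpha>0$. Then $\psi+\frac1{2\alpha}\|\cdot-x\|^2$ has a unique minimizer $p$. This point lies in $\operatorname{dom}(\psi)$ and satisfies*

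$$\psi(p)-\psi(u)\le\frac1\alpha\langle p-x,u-p\rangle,\qquad\forall u\in\operatorname{dom}(\psi). \tag{4}$$

## 3 The Proximal Step and the Line-search Procedure

For $x\in\operatorname{dom}(F)$ and $\alpha>0$, set

$$\psi_x(u):=\max_{w\in C}\langle J_G(x)(u-x)+H(u)-H(x),w\rangle,$$

$$p(x,\alpha):=\operatorname*{arg\,min}_{u\in\mathbb R^n}\Big\{\psi_x(u)+\frac1{2\alpha}\|u-x\|^2\Big\}.$$

The function $\psi_x$ is a supremum of lower semicontinuous convex functions, and it is finite exactly on $\operatorname{dom}(F)$. Thus Fact 2.1 applies to it.

Fix $\sigma>0$, $\eta\in(0,1)$ and $\zeta\in\operatorname{int}(\mathcal K)$, with $\zeta$ scaled so that

$$0<\delta:=\min_{w\in C}\langle\zeta,w\rangle\le\max_{w\in C}\langle\zeta,w\rangle\le1. \tag{5}$$

We call $\alpha$ *accepted at $x$* if the point $p=p(x,\alpha)$ satisfies

$$G(p)-G(x)\preceq J_G(x)(p-x)+\frac1{2\alpha}\|p-x\|^2\zeta, \tag{6}$$

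and *rejected at $x$* otherwise. The backtracking rule of [5] is the following.

> **Line-search Procedure**
>
> Given $x\in\operatorname{dom}(F)$, try $\alpha=\sigma,\sigma\eta,\sigma\eta^2,\dots$ in this order, and return the first value accepted at $x$.

The next lemma collects the three estimates. Item (i) is a vector form of [2, Lemma 2.3]. Its inequality is that of [5, Proposition 4.1], and related derivations appear in [13, Lemma 5.2] and [10, Lemma 3.2]. Items (ii) and (iii) are inequality (22) and Lemma 3.2 of [5], with scalar antecedents in [3, 6], and we prove them by the same standard arguments.

**Lemma 3.1** *Assume (A1) and (A2). Let $x\in\operatorname{dom}(F)$, $\alpha>0$ and $p=p(x,\alpha)$.*

(i) *If $\alpha$ is accepted at $x$, then $F(p)\preceq F(x)$ and*

$$2\alpha\min_{w\in C}\langle F(p)-F(u),w\rangle\le\|x-u\|^2-\|p-u\|^2,\qquad\forall u\in\operatorname{dom}(F).$$

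(ii) *If $\alpha$ is rejected at $x$, then $\delta\|p-x\|<2\alpha\|J_G(p)-J_G(x)\|$.*

(iii) *If $\beta\ge\alpha$, then $\|p-x\|\le\|p(x,\beta)-x\|\le\dfrac\beta\alpha\|p-x\|$.*

**Proof.** (i) Let $w\in C$ be any vector attaining the maximum in $\psi_x(u)$. Then

$$\langle F(p)-F(x),w\rangle\le\psi_x(p)+\frac1{2\alpha}\|p-x\|^2,\qquad\langle F(u)-F(x),w\rangle\ge\psi_x(u), \tag{7}$$

the first by (5) and (6), and the second by (3). Subtracting and using (4), we get

$$2\alpha\langle F(p)-F(u),w\rangle\le2\langle p-x,u-p\rangle+\|p-x\|^2=\|x-u\|^2-\|p-u\|^2,$$

which proves the stated inequality. When $u=x$, every $w\in C$ attains the maximum and the right-hand side is nonpositive. Hence $F(p)\preceq F(x)$.

(ii) Since (6) fails, $p\ne x$. By (2), (5) and (3), some $w\in C$ satisfies

$$\frac{\delta}{2\alpha}\|p-x\|^2<\langle G(p)-G(x)-J_G(x)(p-x),w\rangle\le\big\langle\big(J_G(p)-J_G(x)\big)(p-x),w\big\rangle.$$

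The last term is at most $\|J_G(p)-J_G(x)\|\,\|p-x\|$, and division by $\|p-x\|$ gives the claim.

(iii) Put $q=p(x,\beta)$, $a=p-x$, $b=q-x$ and $t=\alpha/\beta\le1$. Add (4) for $p$ with $u=q$ to (4) for $q$ with $u=p$, and multiply by $\alpha$. With the Cauchy–Schwarz inequality, this gives

$$0\le\langle a-tb,b-a\rangle=(1+t)\langle a,b\rangle-\|a\|^2-t\|b\|^2\le\big(\|a\|-t\|b\|\big)\big(\|b\|-\|a\|\big).$$

Therefore $t\|b\|\le\|a\|\le\|b\|$. ∎

The next result is needed only to ensure that the method is well defined.

**Proposition 3.2** *Under (A1) and (A2), the line-search terminates at every $x\in\operatorname{dom}(F)$.*

**Proof.** Suppose that every $\alpha=\sigma\eta^j$ is rejected. Then $\rho:=\|p(x,\sigma)-x\|>0$, and Lemma 3.1(iii) and (ii) give, for all these $\alpha$,

$$\frac{\rho}{\sigma}\le\frac{\|p(x,\alpha)-x\|}{\alpha}<\frac2\delta\|J_G(p(x,\alpha))-J_G(x)\|. \tag{8}$$

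The right-hand side is bounded, because $\|p(x,\alpha)-x\|\le\rho$ by Lemma 3.1(iii). Thus (8) forces $p(x,\alpha)\to x$ as $j\to\infty$. The right-hand side then tends to zero, which contradicts $\rho>0$. ∎

## 4 The Method and Its Convergence

The algorithm of [5] reads as follows.

> **Vector Proximal Gradient Method (VPGM)**
>
> **Step 0.** Choose $x^0\in\operatorname{dom}(F)$ and put $k=0$.
>
> **Step 1.** Stop if $x^k$ is weakly efficient.
>
> **Step 2.** Let $\alpha_k$ be the output of the line-search at $x^k$, and put $x^{k+1}=p(x^k,\alpha_k)$. Increase $k$ by one and go to Step 1.

A finite run ends at a weakly efficient solution, so only infinite runs need attention. The following is [5, Theorem 4.2], with its hypotheses written out. The first paragraph of the proof is the usual Fejér argument, as in [5, 7, 9].

**Theorem 4.1** *Assume (A1) and (A2). Let $\{x^k\}$ be an infinite sequence generated by the VPGM, and suppose that*

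$$\Omega:=\{u\in\mathbb R^n\mid F(u)\preceq F(x^k)\ \text{for all }k\}\ne\emptyset.$$

*Then $\{x^k\}$ converges to a weakly efficient solution of problem (1).*

**Proof.** By Lemma 3.1(i), we have $F(x^{k+1})\preceq F(x^k)$ and

$$0\le2\alpha_k\min_{w\in C}\langle F(x^{k+1})-F(u),w\rangle\le\|x^k-u\|^2-\|x^{k+1}-u\|^2,\qquad\forall u\in\Omega. \tag{9}$$

So $\|x^k-u\|$ is nonincreasing for each $u\in\Omega$, and $\{x^k\}$ has an accumulation point $\bar x$. For each $w\in C$, the function $\langle F(\cdot),w\rangle$ is lower semicontinuous and does not increase along the iterates. Hence $\langle F(\bar x),w\rangle\le\langle F(x^k),w\rangle$ for all $k$, that is, $\bar x\in\Omega$. Consequently $\|x^k-\bar x\|$ is nonincreasing, and $x^k\to\bar x$.

Suppose that $F(u)\prec F(\bar x)$ for some $u$. Then $u\in\Omega$, and $\varepsilon:=\min_{w\in C}\langle F(\bar x)-F(u),w\rangle$ is positive by (2). Since $F(\bar x)\preceq F(x^{k+1})$, inequality (9) yields

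$$2\varepsilon\alpha_k\le\big(\|x^k-u\|+\|x^{k+1}-u\|\big)\big(\|x^k-u\|-\|x^{k+1}-u\|\big)\le2\|x^0-u\|\,\|x^{k+1}-x^k\|. \tag{10}$$

Thus $\|x^{k+1}-x^k\|\ge c\,\alpha_k$ for all $k$, with a constant $c>0$. In particular, $\alpha_k\to0$.

For all large $k$ we therefore have $\alpha_k<\sigma$, so $\alpha_k/\eta$ was rejected at $x^k$. Let $q^k:=p(x^k,\alpha_k/\eta)$. By Lemma 3.1(iii),

$$c\,\alpha_k\le\|x^{k+1}-x^k\|\le\|q^k-x^k\|\le\frac1\eta\|x^{k+1}-x^k\|,$$

and so $q^k\to\bar x$. Lemma 3.1(ii) and the continuity of $J_G$ now give

$$c\le\frac{\|q^k-x^k\|}{\alpha_k}<\frac{2}{\delta\eta}\|J_G(q^k)-J_G(x^k)\|\longrightarrow0.$$

This contradiction shows that $\bar x$ is weakly efficient. ∎

**Remark 4.2** Under the same hypotheses, the complexity bound of [5, Proposition 4.3] follows by the telescoping argument given there. Let $\theta_k$ be the optimal value of the subproblem defining $x^{k+1}$. It is nonpositive because $\psi_{x^k}(x^k)=0$. The first inequality in (7) holds for every $w\in C$, so $|\theta_k|\le\langle F(x^k)-F(x^{k+1}),w\rangle$. Summing and using $\bar x\in\Omega$, we obtain

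$$\min_{0\le k<N}|\theta_k|\le\frac{\|F(x^0)-F(\bar x)\|}{N},\qquad\forall N\ge1.$$

## 5 Concluding Remarks

The proof above shares with [5] the estimates of Lemma 3.1 and the Fejér argument, all proved here in full. The following parts of the original proof are no longer needed:

- the joint semicontinuity result [5, Lemma 2.5], with its hypothesis of bounded vector subgradients, and the extraction of convergent sequences of scalarizing vectors;
- the boundedness of proximal points over a bounded set of base points [5, Lemma 3.3];
- the upper estimate for the subproblem value [5, Lemma 3.1(i)] and the limit $\theta_k\to0$;
- the closedness of the graph of the subdifferential, used in [5, Proposition 3.5];
- the separate arguments for vanishing and nonvanishing stepsizes.

Lower semicontinuity enters only twice: to solve the subproblems and to place $\bar x$ in $\Omega$. Without it the theorem fails, even if every subproblem encountered is solvable. Take $m=1$, $\mathcal K=\mathbb R_+$, $\zeta=1$, $\sigma=1/2$ and $G(s,t)=s^2/2$. Let $H$ be the indicator function of the convex set $\{(s,t)\mid s>0\}\cup\{(0,1)\}$. Starting from $(1,0)$, the first trial is always accepted and $x^k=(2^{-k},0)$. Here $(0,1)\in\Omega$, yet the limit $(0,0)$ lies outside $\operatorname{dom}(F)$.

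Finally, under (A1) and (A2), the hypothesis $\Omega\ne\emptyset$ is necessary for convergence. Indeed, the argument in the first paragraph of the proof of Theorem 4.1 places any accumulation point of the iterates in $\Omega$.

## References

Numbered statements of [5] refer to its version of July 20, 2020. Those of [6, 10, 13] refer to the arXiv versions.

[1] Bauschke HH, Combettes PL. Convex analysis and monotone operator theory in Hilbert spaces. 2nd ed. Springer; 2017.

[2] Beck A, Teboulle M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J Imaging Sci. 2009; 2(1):183–202.

[3] Bello-Cruz JY, Li G, Nghia TTA. On the Q-linear convergence of forward-backward splitting method and uniqueness of optimal solution to Lasso. arXiv:1806.06333; 2018.

[4] Bello-Cruz Y, Melo JG, Prudente LF, Serra RVG. A proximal gradient method with an explicit line search for multiobjective optimization. arXiv:2404.10993; 2024.

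[5] Bello-Cruz Y, Melo JG, Serra RVG. A proximal gradient splitting method for solving convex vector optimization problems. Optimization. 2022; 71(1):33–53.

[6] Bello Cruz JY, Nghia TTA. On the convergence of the forward–backward splitting method with linesearches. Optim Methods Softw. 2016; 31(6):1209–1238. arXiv:1501.02501.

[7] Bonnel H, Iusem AN, Svaiter BF. Proximal methods in vector optimization. SIAM J Optim. 2005; 15(4):953–970.

[8] Fliege J, Svaiter BF. Steepest descent methods for multicriteria optimization. Math Methods Oper Res. 2000; 51(3):479–494.

[9] Graña Drummond LM, Svaiter BF. A steepest descent method for vector optimization. J Comput Appl Math. 2005; 175(2):395–414.

[10] Miyazaki Y, Ito M, Yagishita S. A proximal gradient method with adaptive backtracking for weakly smooth multiobjective optimization. arXiv:2608.02201; 2026.

[11] Salzo S. The variable metric forward-backward splitting algorithm under mild differentiability assumptions. SIAM J Optim. 2017; 27(4):2153–2181. arXiv:1605.00952.

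[12] Tanabe H, Fukuda EH, Yamashita N. Proximal gradient methods for multiobjective optimization and their applications. Comput Optim Appl. 2019; 72(2):339–361.

[13] Tanabe H, Fukuda EH, Yamashita N. Convergence rates analysis of a multiobjective proximal gradient method. Optim Lett. 2023; 17(2):333–350. arXiv:2010.08217.
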